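# A Convexity Proof of the Product Bound for Partial Sums of Independent Nonnegative Integer Valued Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Prékopa showed that the joint c.d.f. of partial sums of independent 0-1 random variables is at least the product of the marginal c.d.f.'s. We give a short, self-contained proof, valid for all nondecreasing functions of such variables. It has two steps: (1) the product minus the joint c.d.f. is convex in each success probability, so it is largest at a vertex of the unit cube; (2) at a vertex nothing is random, so the difference is zero. The bound for nonnegative linear combinations of independent, nonnegative integer valued random variables follows without passing to a limit. This covers the binomial, Poisson and geometric cases. The inequalities are known, and our contribution is the proof.

**Keywords:** Probabilistic constraints, partial sums, Harris inequality, separate convexity.

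**AMS subject classification:** 60E15, 90C15

## 1 Introduction

The inequality studied here is used to solve problems of the form

$$\begin{array}{rl}\min & c^Tx\\ \text{subject to} & P(Tx\ge Y)\ge \alpha\\ & x\in K,\end{array}\tag{1}$$

where $K$ is a polyhedron and $0<\alpha<1$. The components of $Y$ are partial sums

$$Y_i=\sum_{k=1}^r a_{i,k}X_k,\qquad i=1,\dots,m,\tag{2}$$

of independent random variables $X_1,\dots,X_r$, with $a_{i,k}\in\{0,1\}$. Since the sums may share terms, their joint c.d.f. can be hard to compute. The inequality

$$P(Y_1\le y_1,\dots,Y_m\le y_m)\ \ge\ \prod_{i=1}^m P(Y_i\le y_i)\tag{3}$$

shows that if the level $\alpha$ is imposed on the product instead, then every solution obtained is feasible for (1).

Liu and Prékopa (2005) proved (3) for 0-1 valued, not necessarily identically distributed $X_k$ and nonnegative integers $y_i$. This is their main theorem [10, Theorem 3.1]. They first establish an algebraic lemma by induction on the number of factors. A second induction, on $r$, then splits the rows into two classes and shifts the thresholds. They deduce the binomial case and, by a limit, the Poisson case. The geometric case is announced in their abstract but is not proved separately.

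Inequality (3) also belongs to an older line of work. Robbins (1954) proved it for cumulative sums. In general it follows from the correlation inequality of Harris (1960); see also Kleitman (1966) and Esary, Proschan and Walkup (1967). The shortest earlier proofs known to us are of two kinds.

The first is the usual proof of the Harris inequality (see, e.g., [1, Appendix A.3]). It proves Chebyshev's inequality for two monotone functions of one variable, and extends it by induction on $r$, using the fact that partial expectations remain monotone. A further induction on $m$ gives (3).

The second enlarges the probability space. It replaces the shared variables, one at a time, by independent copies, and compares consecutive systems conditionally on the remaining variables. Gatterbauer and Suciu [5, Theorem 4.8] and Baron and Kahn [2] use this method.

The proof below works with one polynomial in the probabilities $P(X_k=1)$ and checks the sign of one second derivative. It treats all $m$ events at once. It needs no preliminary correlation inequality, no independent copies and no induction hypothesis about smaller systems. What remains of the induction on $r$ is the fact that a convex function on an interval is largest at an endpoint, applied once in each coordinate.

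The closest argument we know is due to Gladkov (2023). Within an induction on the dimension, he proves a stronger form of the Harris inequality by checking a quadratic in one probability at $0$ and $1$ and examining its leading coefficient [6, Theorem 2.1]. We apply the same endpoint idea directly to the $m$-fold product on the whole cube. Writing a probability as an affine function of one parameter is the pivotal decomposition of reliability theory, found in Moore and Shannon (1956). Products of first derivatives also supply the sign in interpolation proofs such as that of Eldan [3]. We have not found the proof below in the literature, although so short an argument may be folklore.

In Section 2 we prove the main theorem and then extend it to nonnegative integer valued variables. Section 3 contains two small examples. The logconcavity results of [10] are separate from (3) and are not treated here.

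## 2 The product bound for independent discrete random variables

### 2.1 Independent 0-1 random variables

The sums (2) are nondecreasing in each $X_k$, so the following statement contains Theorem 3.1 of [10].

**Theorem 2.1.** *Let $X_1,\dots,X_r$ be independent 0-1 valued random variables with arbitrary distributions. Let $Y_i=g_i(X_1,\dots,X_r)$, $i=1,\dots,m$, where each $g_i:\{0,1\}^r\to\mathbf R$ is nondecreasing in every variable. Then (3) holds for all real $y_1,\dots,y_m$.*

*Proof.* Put $p_k=P(X_k=1)$ and regard

$$F_i=P(Y_i\le y_i),\qquad F=P(Y_1\le y_1,\dots,Y_m\le y_m),\qquad D=F_1\cdots F_m-F$$

as functions of $(p_1,\dots,p_r)\in[0,1]^r$. We have to show that $D\le0$.

Fix $k$, and let a prime denote $\partial/\partial p_k$. By independence,

$$F_i=(1-p_k)u_i+p_kv_i,$$

where $u_i$ and $v_i$ are the probabilities of $Y_i\le y_i$ when $X_k$ is replaced by $0$ and by $1$, respectively. They do not depend on $p_k$, and $v_i\le u_i$ because $g_i$ is nondecreasing. Thus $F_i'\le 0$ and $F_i''=0$. The same decomposition gives $F''=0$. By the product rule,

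$$D''=2\sum_{i<j}F_i'F_j'\prod_{l\ne i,j}F_l\ \ge\ 0.\tag{4}$$

So $D$ is convex in each $p_k$, and we can move $p_1,\dots,p_r$ in turn to $0$ or $1$ without decreasing $D$. At the resulting vertex every $X_k$ is almost surely constant. There each $F_i$ is $0$ or $1$ and $F$ is their product, so $D=0$. Hence $D\le 0$ at the starting point. □

**Remark.** For nonnegative entries, Lemma 3.1 of [10] says that a product of affine functions with slopes of one sign lies below its chord. Formula (4) is the infinitesimal form of that fact, and it is obtained here from the product rule alone.

### 2.2 Independent nonnegative integer valued random variables

The proof of the main theorem is complete. To reach other distributions we use the standard device of representing a discrete variable as a nondecreasing function of independent 0-1 variables (see, e.g., [8, footnote 1]).

**Theorem 2.2.** *Let $X_1,\dots,X_r$ be independent, nonnegative integer valued random variables, and define $Y_1,\dots,Y_m$ by (2) with real coefficients $a_{i,k}\ge0$. Then (3) holds for all real $y_1,\dots,y_m$.*

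*Proof.* Choose a positive integer $N$ such that $a_{i,k}N>y_i$ whenever $a_{i,k}>0$. Replacing every $X_k$ by $\min(X_k,N)$ does not change the event $\{Y_i\le y_i\}$. Indeed, if $X_k>N$ for some $k$ with $a_{i,k}>0$, then the event fails both before and after the replacement. Otherwise $Y_i$ is unchanged. So we may assume that $X_k\le N$ for all $k$.

Take independent 0-1 variables $B_{k,j}$, $k=1,\dots,r$, $j=1,\dots,N$, with

$$P(B_{k,j}=1)=\frac{P(X_k\ge j)}{P(X_k\ge j-1)},$$

where $0/0$ is read as $0$. Let

$$Z_k=B_{k,1}+B_{k,1}B_{k,2}+\dots+B_{k,1}\cdots B_{k,N}.$$

For $j=1,\dots,N$ we have, by telescoping,

$$P(Z_k\ge j)=P(B_{k,1}=\dots=B_{k,j}=1)=P(X_k\ge j).$$

The $Z_k$ are independent, so $(Z_1,\dots,Z_r)$ has the same distribution as $(X_1,\dots,X_r)$. Each sum $\sum_k a_{i,k}Z_k$ is a nondecreasing function of the $B_{k,j}$, and Theorem 2.1 gives (3). □

Theorem 2.2 contains the binomial and Poisson results [10, Theorems 3.2 and 3.3] and the geometric case. The parameters are arbitrary, and different $X_k$ may belong to different families.

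## 3 Numerical examples

In both examples $X_1,X_2,X_3$ are independent, $Y_1=X_1+X_2$ and $Y_2=X_2+X_3$.

### 3.1 An example with 0-1 variables

Let $y_1=y_2=1$. Then

$$F_1=1-p_1p_2,\qquad F_2=1-p_2p_3,\qquad F=1-p_1p_2-p_2p_3+p_1p_2p_3,$$

so that

$$D=-p_1p_3\,p_2(1-p_2).$$

This function is affine in each of $p_1$ and $p_3$, convex in $p_2$, and zero at all eight vertices. It is not jointly convex, which is why the proof moves one coordinate at a time. At $p_1=p_2=p_3=1/2$, inequality (3) reads $5/8\ge 9/16$.

### 3.2 An example with geometric variables

Let $P(X_k=j)=2^{-j}$ for $j=1,2,\dots$, and let $y_1=y_2=3$. Each marginal probability is $1/2$. Conditioning on $X_2$ gives

$$P(Y_1\le3,\ Y_2\le3)=\frac12\left(\frac34\right)^2+\frac14\left(\frac12\right)^2=\frac{11}{32}\ \ge\ \frac14,$$

in agreement with Theorem 2.2.

## 4 Conclusion

For nondecreasing functions of independent 0-1 variables, formula (4) reduces the product bound to the case of constant variables, where it is an equality. This proves the main theorem of Liu and Prékopa in full, without any auxiliary lemma or cited result. A finite encoding extends the bound to nonnegative linear combinations of independent, nonnegative integer valued variables. In particular, it justifies imposing the constraint of problem (1) on the product of the marginals when the independent summands are binomial, Poisson or geometric.
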